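# Single-index Varying Coefficient Model for Functional Responses: A Smaller Gaussian Limit, and Rates beyond Root-n under Finite-rank Dependence

Claude

*Autonomous unpublished manuscript*

## Summary

Luo, Zhu, and Zhu (2016) gave root-$n$ Gaussian limits in the single-index varying coefficient (SIVC) model for $n$ curves observed at $M$ grid points. We improve their limit for the coefficient curve and, under finite-rank dependence, their rate. We assume an equispaced grid of polynomial size, Gaussian errors with an unknown Hölder continuous covariance, $r\ge2$ bounded derivatives, and covariates with a positive Lipschitz density on the unit ball.

When $M\gg n^{1/(2r)}\log n$, our estimator of the coefficient curve converges weakly in the supremum norm, jointly with the link estimator if the curve is not constant. Its limiting covariance never exceeds that given by the grid-wise efficient score. It is strictly smaller wherever the curve moves and the individual curves have positive variance, unless the link is at most quadratic. For Sobolev-type covariances and a sufficiently smooth link, the joint limit is efficient in the sense of the convolution theorem.

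Suppose next that the individual curves have rank $K$, the link is not a polynomial of degree at most $2K$, and the coefficient curve has null level sets. Then a second estimator of that curve attains the $L^2$ rate $\{n\min(M,n)\}^{-r/(2r+1)}+M^{-r}$. This is faster than $n^{-1/2}$ when $M\gg n^{1/(2r)}$, and is minimax when $M=O(n)$.

**Keywords:** Functional response; Minimax rate; Semiparametric efficiency; Single index; Varying coefficient; Weak convergence

## 1. Introduction

The single-index model
$$Y=g(X^T\beta)+\varepsilon \tag{1}$$
leaves the link $g$ unspecified and still permits root-$n$ estimation of the direction $\beta$. Its efficiency theory is well understood for scalar responses; see Ma and Zhu (2014). Motivated by diffusion imaging, Luo, Zhu, and Zhu (2016), hereafter LZZ, introduced the functional version
$$Y(s)=g(X^T\beta(s))+\eta(s)+\varepsilon(s),\qquad s\in[0,1], \tag{2}$$
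where $\eta$ is an individual random curve with covariance $\Sigma_\eta$ and $\varepsilon$ is measurement error. They average the efficient scores of (1) over neighbouring grid points. Their main asymptotic result, Theorem 2, states root-$n$ Gaussian limits for $\beta$ and $g$ after subtraction of a smoothing bias. Local averaging removes $\varepsilon$ from these limits but leaves $\eta$ in place.

Several related models have been studied. Zhu, Li, and Kong (2012) treat the identity link, and Guha Niyogi, Zhong, and Zhou (2022) improve efficiency in that model under heteroskedasticity. Jiang and Wang (2011) and Li, Huang, and Zhu (2017) allow an unknown link, with an index vector that does not depend on $s$. For clusters of bounded size, Wang, Carroll, and Lin (2005) and Lin and Carroll (2006) obtain efficiency by using the within-cluster correlation. For the mean of functional data, $n^{-1/2}$ cannot be improved however fine the grid is (Cai and Yuan, 2011; Berger, Hermann, and Holzmann, 2023). In panel data, low-rank effects can be removed when the regressors vary enough outside the factor space (Bai, 2009; see Ruecker, Vogt, and Linton, 2026, for nonlinear models). We know of no earlier efficiency bound or minimax rate for (2), whose covariate does not vary with $s$ at all.

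Our purpose is to determine how much of $\eta$ can be removed in (2). A small change of $(\beta,g)$ changes each subject's mean curve. When $g$ is nonlinear and $\beta$ moves, the shape of this change differs from subject to subject, and $\eta$ may be unable to imitate all these shapes. Under the conditions of Section 2.1, we obtain three results.

**(i)** We identify a covariance bound for every Hölder continuous $\Sigma_\eta$, and give explicit conditions under which it is strictly below the LZZ covariance or is zero.

**(ii)** We attain this bound on dense grids, in the supremum norm and without knowing $\Sigma_\eta$. For nonconstant $\beta$ we also obtain the joint limit with $g$. We prove semiparametric efficiency for Sobolev-type covariances and sufficiently smooth links.

**(iii)** Under the finite-rank conditions that make the bound zero, we find the minimax rates for $M=O(n)$.

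Section 2 describes the model and the estimators. Section 3 states the theorems, Section 4 gives examples, and Section 5 records the limitations. Proofs are in the Appendix.

## 2. Methods

### 2.1 Single-index Varying Coefficient Model

We observe independent subjects with
$$Y_{im}=\mu_\theta(X_i,s_m)+\eta_i(s_m)+\varepsilon_{im},\qquad \mu_\theta(x,s)=g(x^T\beta(s)), \tag{3}$$
where $\theta=(\beta,g)$ and $s_m=(m-1)/(M-1)$. The subjects form a main group of size $n$ and two auxiliary groups of size $n_0$. All theorems remain true with the total sample size in the normalization.

Fix an integer $r\ge2$ and a constant $L$. Let $\Theta$ consist of the pairs $\beta:[0,1]\to\mathbb R^p$ and $g:[-1,1]\to\mathbb R$ such that
$$|\beta(s)|=1,\qquad \beta_1(s)\ge1/L,\qquad \|\beta\|_{W^{r,\infty}}\le L,\qquad \|g\|_{W^{r,\infty}}\le L .$$
The link is estimated on $\mathcal U=[-u_0,u_0]$, for any fixed $0<u_0<1$. We use the following conditions.

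- **(C1)** $p\ge2$, and $X$ is supported on the closed unit ball $\mathbb B$, on which it has a positive Lipschitz density $f$.
- **(C2)** The $X_i$, $\eta_i$ and $\varepsilon_{im}$ are independent. The $\eta_i$ are copies of a centred Gaussian process with $E\{\eta(s)-\eta(t)\}^2\le C|s-t|^{2\alpha}$ for some $\alpha\in(0,1/2]$. Also $\varepsilon_{im}\sim N(0,\sigma^2(s_m))$, where $\sigma^2$ is bounded away from zero and infinity.
- **(C3)** $\theta\in\Theta$ and $g$ is not constant.
- **(C4)** $M\to\infty$, $M\le n^C$, and $n/\log n\le n_0\le n$.
- **(C5)** $n_0=o(n)$, and the bandwidth $h$ satisfies $nh^{2r}\to0$ and $\min(M,n)h/\log n\to\infty$.

A bandwidth satisfying (C5) exists when $M\gg n^{1/(2r)}\log n$. The functions $f$, $\Sigma_\eta$ and $\sigma^2$ are unknown. We do not use the conditions in the Web Appendix of LZZ, and do not claim that ours are weaker.

For grid vectors and $n\times M$ arrays, put
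$$\langle y,y'\rangle_M=M^{-1}\sum_m y_my'_m,\qquad \langle v,v'\rangle_n=n^{-1}\sum_i\langle v_i,v_i'\rangle_M .$$
A function $v(x,s)$ is identified with the array $v(X_i,s_m)$, and $\|v\|_P^2=\int\|v(x,\cdot)\|_M^2f(x)\,dx$. A kernel $\Xi$ acts on grid vectors by $(\Xi y)_m=\langle\Xi(s_m,\cdot),y\rangle_M$. Operators on grid vectors act on arrays row by row, and $\Sigma$ denotes the operator of $\Sigma_\eta$.

The derivative of the mean in a direction $(\delta,\gamma)$ is
$$D_\theta(\delta,\gamma)(x,s)=\gamma(x^T\beta(s))+\dot g(x^T\beta(s))\,x^T\delta(s),\qquad \delta(s)\perp\beta(s). \tag{4}$$
We omit the subscript at the true parameter.

### 2.2 Estimation Procedure

Steps I–IV apply to a general covariance, and Step V is for finite rank. When a required inverse does not exist, the estimator may be defined arbitrarily.

**Step I. Estimating a pilot and the covariance function.** Let $\tilde\theta=(\tilde\beta,\tilde g)$ be a least squares estimator over $\Theta$ from the first auxiliary group. Put $R_{im}=Y_{im}-\mu_{\tilde\theta}(X_i,s_m)$. Let $\hat\Sigma(s_m,s_l)$ be the average of $R_{im}R_{il}$ over the second auxiliary group. From now on, $i$ ranges over the main group.

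**Step II. Predicting the individual curves.** Let $\mathcal S_J$ be the piecewise linear functions, not necessarily continuous, on $J=\lceil n^{1/3}\rceil$ equal cells of $[-1,1]$. Let $\tilde{\mathcal T}$ be the space of arrays $D_{\tilde\theta}(\delta,\gamma)$ with $\gamma\in\mathcal S_J$ and arbitrary $\delta(s_m)\perp\tilde\beta(s_m)$. Let $N$ be the orthogonal projection onto $\tilde{\mathcal T}^\perp$. With $\tau=1/\log n$, set
$$\hat\eta=\hat SR,\qquad \hat S=\hat\Sigma N(N\hat\Sigma N+\tau I)^{-1}N. \tag{5}$$
This is a regularized best linear unbiased predictor (Robinson, 1991). The regularization is in the spirit of Carrasco and Florens (2000).

**Step III. Estimating $\beta$.** Put $U_{im}=X_i^T\tilde\beta(s_m)$ and $Z_{im}=\dot{\tilde g}(U_{im})\{X_i-U_{im}\tilde\beta(s_m)\}$. For each $m$, regress the coordinates of $Z_{im}$ on $\{\gamma(U_{im}):\gamma\in\mathcal S_J\}$, and call the residuals $\hat B_{im}$. With $+$ denoting the Moore–Penrose inverse, define
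$$\hat b_{im}=\Big(n^{-1}\sum_j\hat B_{jm}\hat B_{jm}^T\Big)^+\hat B_{im},\qquad \ell_m(v)=n^{-1}\sum_i\hat b_{im}v_{im},\qquad \hat d_m=\ell_m(R-\hat\eta).$$
Then
$$\hat\beta(s)=\sum_m\omega_m(s)\{\tilde\beta(s_m)+\hat d_m\}, \tag{6}$$
where the $\omega_m(s)$ are local polynomial weights of degree $r-1$, with bandwidth $h$ and kernel $\phi(t)=\frac34(1-t^2)_+$.

**Step IV. Estimating $g$.** Define
$$\kappa(x,s)=s(1-s)\{|x^T\dot\beta(s)|-\kappa_0\}_+,\qquad \kappa_0=\tfrac12(1-u_0^2)^{1/2}\|\dot\beta\|_\infty ,$$
and define $\tilde\kappa$ in the same way from $\tilde\beta$. Let $\hat g(u)$ be the local polynomial fit at $u$, of degree $r-1$, of
$$Y_{im}-\hat\eta_{im}-Z_{im}^T\hat d_m$$
on $U_{im}$, with weights $\phi\{(U_{im}-u)/h\}\tilde\kappa(X_i,s_m)$.

Parametric rates for kernel estimators along rough paths are known (Bosq, 1997), whereas smooth paths lead to a logarithmic loss (Sköld and Hössjer, 1999). The factor $\tilde\kappa$ discards the turning points of the smooth index paths.

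**Step V. Refitting under finite rank.** Put $M_*=\min(M,n)$. Let $\hat Q$ project onto the span of the eigenvectors of $\hat\Sigma$ with eigenvalues at most $M_*^{-1/4}$. Define
$$(\check\beta,\check g)\in\arg\min_{\theta'\in\Theta}\|\hat W(Y-\mu_{\theta'})\|_n,\qquad \hat W=\hat Q+M_*^{-1/2}(I-\hat Q). \tag{7}$$
This step does not require the rank to be known.

## 3. Theoretical Results

### 3.1 Optimal Integration across Grid Points

Let
$$B(x,s)=\dot g(x^T\beta(s))\big[x-E\{X\mid X^T\beta(s)=x^T\beta(s)\}\big],$$
$$A(s)=E\{B(X,s)B(X,s)^T\},\qquad b(x,s)=A(s)^+B(x,s).$$
With $A$ and $B$ read from equations (6) and (20) of LZZ, the covariance in their Theorem 2(i) is
$$\Gamma_0(s,t)=\Sigma_\eta(s,t)\,E\{b(X,s)b(X,t)^T\}. \tag{8}$$

Following Parzen (1961), we measure a change of the mean in the reproducing kernel Hilbert space $H$ of $\Sigma_\eta$. Put $k_s=\Sigma_\eta(s,\cdot)$ and $\mathcal H=L^2(P_X;H)$, and write
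$$\|\gamma\|_*^2=\int_{-1}^1\gamma(u)^2(1-u^2)^{(p-1)/2}\,du .$$
Let $\mathcal T\subset L^2(P_X\otimes ds)$ consist of the $D(\delta,\gamma)$ with $\|\delta\|_2+\|\gamma\|_*<\infty$. Then $\mathcal V=\mathcal T\cap\mathcal H$ is a closed subspace of $\mathcal H$.

Take an orthonormal basis $D(\delta_j,\gamma_j)$ of $\mathcal V$ and independent standard normal variables $\xi_j$. Define
$$\mathbb G_\beta=\sum_j\xi_j\delta_j,\qquad \mathbb G_g=\sum_j\xi_j\gamma_j, \tag{9}$$
and let $\Gamma_*$ be the covariance function of $\mathbb G_\beta$. When $\dim H=K<\infty$, put
$$\mathcal N_\theta=\{q:\ q\text{ is a polynomial of degree}<K,\ \ q(x^T\beta(\cdot))\in H\text{ for all }x\}.$$

**Theorem 1.** *Assume (C1)–(C3). Then (9) defines a continuous Gaussian process $\mathbb G_\beta$ on $[0,1]$ and, if $\beta$ is not constant, a continuous Gaussian process $\mathbb G_g$ on $\mathcal U$.*

i. *The difference $\Gamma_0-\Gamma_*$ is a covariance function. Moreover, fix $s$ and $e\in\mathbb R^p$. Let $\mathfrak m$ be a finite measure on $[0,1]$, and let $a\in L^2(P_X\otimes\mathfrak m)$ satisfy*
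$$E\int a(X,t)D(\delta,\gamma)(X,t)\,\mathfrak m(dt)=e^T\delta(s)$$
*for all continuous directions. Then $\operatorname{Var}\int a(X,t)\eta(t)\,\mathfrak m(dt)\ge e^T\Gamma_*(s,s)e$.*

ii. *Suppose that $g$ is not a polynomial of degree at most two, $\Sigma_\eta(s,s)>0$, and $\beta$ is not constant on any neighbourhood of $s$. Then*
$$e^T\Gamma_*(s,s)e<e^T\Gamma_0(s,s)e\qquad\text{for all }0\ne e\perp\beta(s).$$

iii. *Suppose that $\dim H=K$, with $1\le K<\infty$, and that*

> **(F)** *$g$ is not a polynomial of degree at most $2K$, and every level set of $\beta$ has Lebesgue measure zero.*

*Then $\mathcal V=\{D(0,q):q\in\mathcal N_\theta\}$, and hence $\Gamma_*=0$.*

Part (i) is an optimal-instrument bound in the sense of Chamberlain (1987). It allows weights that depend on the covariate and use the entire curve, whereas the weights $w(s_m,s)$ of LZZ are scalars multiplying the grid-wise score. Part (ii) needs no assumption on the rank of $\Sigma_\eta$. Part (iii) involves no relation between $\beta$ and the eigenfunctions of $\Sigma_\eta$.

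### 3.2 Asymptotic Properties

**Theorem 2.** *Assume (C1)–(C5).*

i. *$\sqrt n(\hat\beta-\beta)$ converges weakly to $\mathbb G_\beta$ in $C[0,1]^p$. If $\beta$ is not constant, then*
$$\sqrt n(\hat\beta-\beta,\ \hat g-g)\Rightarrow(\mathbb G_\beta,\mathbb G_g)\qquad\text{in }C[0,1]^p\times C(\mathcal U).$$

ii. *Suppose also that $H$ is the Sobolev space $W^{j,2}[0,1]$, with an equivalent norm, for an integer $1\le j<r$. Let $g\in C^{j+1}$, and let the inequalities defining $\Theta$ be strict at $\theta$. Consider the paths*
$$\theta_n=\Big(\frac{\beta+\delta/\sqrt n}{|\beta+\delta/\sqrt n|},\ g+\gamma/\sqrt n\Big),\qquad \delta\in W^{r,\infty},\quad \delta\perp\beta,\quad \gamma\text{ a polynomial}.$$
*Our estimator is regular, meaning that its limit after centring at $\theta_n$ is the same along all these paths. The limit of any other regular estimator is the limit in (i) plus an independent random element.*

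Part (ii) covers the stationary Ornstein–Uhlenbeck covariance and the Matérn covariances of smoothness $j-1/2$. By Anderson's inequality, $\mathbb G_\beta$ lies in any fixed symmetric band with at least the probability that the Gaussian process with covariance (8) does.

Under (F), Theorem 2 gives $\|\hat\beta-\beta\|_\infty=o_p(n^{-1/2})$. The next theorem identifies the achievable $L^2$ rate. Put
$$\rho_n=(nM_*)^{-r/(2r+1)}.$$

**Theorem 3.** *Assume (C1), (C2) and (C4), with $n_0=n$ and $1\le\dim H=K<\infty$. Let $\Theta_0\subset\Theta$ be compact in $C^1$. Suppose that every $\theta\in\Theta_0$ satisfies (F) and has the same space $\mathcal N_\theta=\mathcal N$.*

i. *Uniformly over $\Theta_0$,*
$$\|\check\beta-\beta\|_2=O_p(\rho_n+M^{-r}),\qquad \inf_{q\in\mathcal N}\|\check g-g-q\|_{L^2(\mathcal U)}=O_p(\rho_n).$$

ii. *Suppose that $\Theta_0$ contains all pairs with $|\beta|\equiv1$ in a $W^{r,\infty}$-neighbourhood of some $\theta^0\in\Theta_0$. There is $c>0$ such that, for large $n$ and all estimators $\bar\beta$ and $\bar g$,*
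$$\sup_{\Theta_0}P_\theta\big[\|\bar\beta-\beta\|_2\ge c\{(nM)^{-r/(2r+1)}+M^{-r}\}\big]\ge c,$$
$$\sup_{\Theta_0}P_\theta\Big[\inf_{q\in\mathcal N}\|\bar g-g-q\|_{L^2(\mathcal U)}\ge c(nM)^{-r/(2r+1)}\Big]\ge c .$$
*These bounds hold even if every $\eta_i$ is observed. Thus the rates in (i) are minimax when $M=O(n)$.*

Part (i) applies in particular to each single $\theta\in\Theta$ satisfying (F).

To obtain a class for part (ii), take $\theta^0$ satisfying the inequalities of $\Theta$ strictly. Let its link satisfy (F), let $\dot\beta$ vanish nowhere, and let none of $\beta_1,\ldots,\beta_1^{K-1}$ belong to $H$. These conditions are open, so they hold on a small closed neighbourhood. Taking $x$ along the first axis shows that $\mathcal N$ is then the space of constants if $1\in H$, and is $\{0\}$ otherwise.

## 4. Examples

**The simulation model of LZZ.** Their covariates are Gaussian, and retaining the subjects with $|X|\le1$ gives (C1). Their first link, $\sin2u+2\cos(2+u)$, is not a polynomial. Their $\beta$ is analytic and nonconstant, so its level sets are finite. The space $H$ is spanned by $\sin2\pi s$ and $\cos2\pi s$. It contains neither $1$ nor the positive function $\beta_1$, so $\mathcal N=\{0\}$. With $M=n$ and $r=2$, Theorem 3 gives the rate $n^{-4/5}$ for both $\beta$ and $g|_{\mathcal U}$, in place of $n^{-1/2}$.

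The next two examples use (21) below: a change $\Delta\in\mathcal H$ of the mean has Kullback–Leibler divergence $O(n\|\Delta\|_{\mathcal H}^2)$, whatever $M$ is.

**Constant coefficients.** Let $\beta$ be constant and $1\in H$. Adding to $g$ a bump of width $n^{-1/(2r+1)}$ and height $cn^{-r/(2r+1)}$ gives bounded divergence. Hence $g(u)$ cannot be estimated locally uniformly at the root-$n$ rate. A locally uniform version of Theorem 2(ii) of LZZ therefore needs a further hypothesis, such as our assumption that $\beta$ is not constant. Rotating $\beta$ through an angle $n^{-1/2}$ also gives bounded divergence, so the level-set condition in (F) cannot simply be dropped.

**Identity link.** Let $g(u)=u$, and let $H$ be spanned by $\beta_1,\ldots,\beta_p$. Applying one rotation of size $n^{-1/2}$ to the whole curve gives bounded divergence. Thus Theorem 3 also needs some nonlinearity of $g$.

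## 5. Conclusion

In the SIVC model, a nonlinear link and a moving index make distant grid points informative about each other. We have quantified the gain through the limit (9) and the rates of Theorem 3.

Several restrictions remain. Our design condition excludes discrete covariates. For non-Sobolev covariances we prove optimality of the limit only in the sense of Theorem 1(i). The bounds of Theorem 3 do not match when $M\gg n$. Finally, Steps I and V use known $r$ and $L$ and a global least squares fit, and we have not studied computation or finite-sample performance.

## Appendix

The positive constants $c$ and $C$ may change from line to line, and "whp" means with probability tending to one. Hölder norms include the supremum norm.

### A. Preliminaries

Let $V$ be uniform on $\mathbb B$, and let $G_l$ be the orthonormal polynomials for the law of $V^Ta$, where $|a|=1$. For unit vectors $a,a'$ at angle $\vartheta$,
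$$E\{G_l(V^Ta)G_{l'}(V^Ta')\}=\mathbf 1(l=l')\,\pi_l(\vartheta),\qquad \pi_l(\vartheta)=E(\cos\vartheta+\mathrm iV'\sin\vartheta)^l, \tag{10}$$
where $V'$ has density proportional to $(1-v^2)^{(p-2)/2}$ on $[-1,1]$. This combines Laplace's formula for Gegenbauer polynomials with the Funk–Hecke formula on $S^{p+1}$, whose uniform law projects to that of $V$. See Petrushev (1998) for the use of these polynomials with ridge functions. It follows that
$$|\pi_l(\vartheta)|\le E\exp\{-l(1-V'^2)\sin^2\vartheta/2\}\longrightarrow0\qquad\text{as }l\sin^2\vartheta\to\infty. \tag{11}$$

Put $z_{s,e}(x)=e^Tb(x,s)\,k_s\in H$.

**Lemma 1.** *Assume (C1)–(C3).*

(a) *Uniformly over unit vectors $a$ and $d\perp a$,*
$$E\{\gamma(X^Ta)+\dot g(X^Ta)X^Td\}^2\asymp\|\gamma\|_*^2+|d|^2 .$$

(b) *Let $\theta,\theta'\in\Theta$ with $\|\beta'-\beta\|_\infty\le1$. Put $\gamma=g'-g$, $\delta=(I-\beta\beta^T)\beta'$ and $u=x^T\beta(s)$. Then $|\delta|\asymp|\beta'-\beta|$, $|\beta'-\beta-\delta|\le C|\delta|^2$, and*
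$$|\mu_{\theta'}-\mu_\theta-D_\theta(\delta,\gamma)|\le|\dot\gamma(u)|(1-u^2)^{1/2}|\delta(s)|+C|\delta(s)|^2 .$$

(c) *The functions $\bar x(a,u)=E(X\mid X^Ta=u)$ and $b(x,s)$ are bounded and $1/2$-Hölder.*

(d) *If $z=D(\delta,\gamma)\in\mathcal V$, then $\delta$ has an $\alpha$-Hölder version, and $e^T\delta(s)=\langle z_{s,e},z\rangle_{\mathcal H}$. For every $s$, the identity $z=D(\delta,\gamma)$ holds for almost every $x$. The map $s\mapsto\gamma(X^T\beta(s))$ is $\alpha$-Hölder in $L^2(P_X)$.*

*Proof.* For (a), we may replace $f$ by the uniform density, under which the cross term vanishes by symmetry. In particular $\mathcal T$, and hence $\mathcal V$, is closed.

Part (b) follows from Taylor's formula, the identity $\beta'-\beta-\delta=-\frac12|\beta'-\beta|^2\beta$, and the bound $|x^T\delta|\le(1-u^2)^{1/2}|\delta|$.

For (c), parametrize a slice of $\mathbb B$ by $ua+(1-u^2)^{1/2}y$, with $y$ in the unit ball of $a^\perp$, and compare different $a$ by a rotation. Since $f$ is positive and Lipschitz, $\bar x$ is $1/2$-Hölder. By (a), $A(s)$ is uniformly positive on $\beta(s)^\perp$, and $A(s)\beta(s)=0$. Hence $A^+=(A+\beta\beta^T)^{-1}-\beta\beta^T$ is also $1/2$-Hölder.

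For (d), note that $\|k_s-k_t\|_H\le C|s-t|^\alpha$, so $s\mapsto z(\cdot,s)$ is $\alpha$-Hölder in $L^2(P_X)$. The definition of $b$ gives $\delta(s)=E\{b(X,s)z(X,s)\}$ for almost every $s$, and we take this version. The map $s\mapsto\gamma(X^T\beta(s))$ is continuous in $L^2(P_X)$, by (a) and approximation of $\gamma$ by continuous functions. The identity therefore extends to every $s$, and the last claim follows by subtraction. ∎

### B. Proof of Theorem 1

The next lemma uses the classical device of annihilating ridge functions by directional derivatives (Diaconis and Shahshahani, 1984).

**Lemma 2.** *Let $z=D(\delta,\gamma)\in\mathcal V$. Suppose that $z(\cdot,s)$ is a linear combination of $z(\cdot,t_1),\ldots,z(\cdot,t_K)$, where every $\beta(t_l)\ne\beta(s)$. Then either $\delta(s)=0$ or $g$ is a polynomial of degree at most $2K$. If $\delta\equiv0$, then $\gamma$ is a polynomial of degree less than $K$.*

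*Proof.* The vectors $\beta(t_l)$ and $\beta(s)$ are not parallel, because their first coordinates are positive. Choose $e_l\perp\beta(t_l)$ with $e_l^T\beta(s)=1$. Then $\partial_{e_l}^2z(\cdot,t_l)=0$ in the sense of distributions on the open ball.

Applying $\prod_l\partial_{e_l}^2$ to $z(\cdot,s)$ gives
$$g^{(2K+1)}(u)\,x^T\delta(s)+\Psi(u)=0,\qquad u=x^T\beta(s),$$
where $\Psi$ is a distribution in $u$ alone. Differentiating along $\delta(s)\perp\beta(s)$ gives $|\delta(s)|^2g^{(2K+1)}=0$. If $\delta\equiv0$, applying $\prod_l\partial_{e_l}$ instead gives $\gamma^{(K)}=0$. ∎

For nonconstant $\beta$, let $\nu_{x,u}$ put mass $\kappa(x,s)/|x^T\dot\beta(s)|$ at each $s$ with $x^T\beta(s)=u$ and $\kappa(x,s)>0$. Put $\bar\nu(u)=E\nu_{X,u}([0,1])$.

**Lemma 3.** *Let $\beta$ be nonconstant. Let $F$ map $[0,1]$ into a Banach space, with $\alpha$-Hölder norm at most one. Then $u\mapsto\int F\,d\nu_{x,u}$ has $\alpha$-Hölder norm at most $C$, uniformly in $x$. Also, $\inf_{\mathcal U}\bar\nu>0$.*

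*Let $\varphi$ be a fixed Lipschitz function supported on $[-1,1]$. If $\epsilon=\|\tilde\beta-\beta\|_{C^1}\le\kappa_0/8$ and $Mh\ge1$, then, uniformly in $x$ and $u$,*
$$\frac1{Mh}\sum_m\varphi\Big(\frac{x^T\tilde\beta(s_m)-u}{h}\Big)\tilde\kappa(x,s_m)F(s_m)=\int\varphi\int F\,d\nu_{x,u}+O\{\epsilon^\alpha+h^\alpha+(Mh)^{-1}\}.$$

*Proof.* Take a finite Lipschitz partition of unity on $[0,1]$, subordinate to intervals on which $\dot\beta$ varies by at most $\kappa_0/4$. Consider one member $\chi$ and its interval. Either $\kappa(x,\cdot)$ and $\tilde\kappa(x,\cdot)$ both vanish there, or $x^T\beta$ and $x^T\tilde\beta$ are both monotone there with absolute slope at least $\kappa_0/4$.

In the second case, express $\chi\kappa F/|x^T\dot\beta|$ as a function $\Phi(y)$ of $y=x^T\beta(s)$, and define $\tilde\Phi$ similarly. Both functions vanish at the ends of their domains. Their extensions by zero are therefore uniformly $\alpha$-Hölder. Comparing the two inverse maps gives $\|\tilde\Phi-\Phi\|_\infty\le C\epsilon^\alpha$. Since $\Phi(u)=\int\chi F\,d\nu_{x,u}$, the first claim follows.

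The part of the sum corresponding to $\chi$ has $O(Mh)$ nonzero terms. It differs from its Riemann integral by $O\{(Mh)^{-1}+M^{-\alpha}\}$. That integral equals
$$\int h^{-1}\varphi\{(y-u)/h\}\tilde\Phi(y)\,dy=\tilde\Phi(u)\int\varphi+O(h^\alpha).$$
This proves the expansion.

Finally, choose an interior $s$ with $|\dot\beta(s)|>\frac34\|\dot\beta\|_\infty$. For $u\in\mathcal U$, the point
$$x=u\beta(s)+\tfrac34(1-u_0^2)^{1/2}\dot\beta(s)/|\dot\beta(s)|$$
is interior to $\mathbb B$, and its index path crosses $u$ with $\kappa>0$. The same holds for nearby $x$. Thus the continuous function $\bar\nu$ is positive on $\mathcal U$. ∎

For $u\in\mathcal U$, define
$$z_u(x)=\frac1{\bar\nu(u)}\Big[\int k_s\,\nu_{x,u}(ds)-\dot g(u)\,E\int X^Tb(x,s)\,k_s\,\nu_{X,u}(ds)\Big].$$
If $z=D(\delta,\gamma)\in\mathcal V$, then Lemma 1(d) gives
$$\langle z_u,z\rangle_{\mathcal H}=\bar\nu(u)^{-1}E\int\{z(X,s)-\dot g(u)X^T\delta(s)\}\,\nu_{X,u}(ds)=\gamma(u) \tag{12}$$
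for almost every $u\in\mathcal U$. For the last equality, note that for almost every $x$ the identity $z=D(\delta,\gamma)$ fails only on a null set of $s$. The Lipschitz index path maps that set to a null set of $u$, so Fubini's theorem applies. We use the continuous version of $\gamma$ given by (12).

Let $\Lambda$ consist of the pairs $(s,e)$, with $e$ a coordinate vector, together with the points $u\in\mathcal U$ when $\beta$ is not constant. On each component of $\Lambda$, Lemmas 1 and 3 give
$$\sup_x\|z_\lambda(x)\|_H\le C,\qquad \sup_x\|z_\lambda(x)-z_{\lambda'}(x)\|_H\le C|\lambda-\lambda'|^\alpha . \tag{13}$$
Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal V$. By Lemma 1(d) and (12), the process (9) has covariance $\langle\Pi z_\lambda,\Pi z_{\lambda'}\rangle_{\mathcal H}$. By (13), it has a continuous version.

*Part (i).* We have $e^T\Gamma_0(s,t)e'=\langle z_{s,e},z_{t,e'}\rangle_{\mathcal H}$. Hence $\Gamma_0-\Gamma_*$ is the Gram kernel of the vectors $(I-\Pi)z_{s,e}$.

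For the second claim, put $z'(x)=\int a(x,t)k_t\,\mathfrak m(dt)$. By Lemma 1(a), the assumed identity extends to all $\gamma$ with $\|\gamma\|_*<\infty$. Lemma 1(d) then gives $\Pi z'=\Pi z_{s,e}$. The variance in question is $\|z'\|_{\mathcal H}^2\ge\|\Pi z_{s,e}\|_{\mathcal H}^2$.

*Part (ii).* Equality would force $z=z_{s,e}\in\mathcal V$, with $\delta(s)=\Sigma_\eta(s,s)A(s)^+e\ne0$. Choose $t$ near $s$ with $k_s(t)\ne0$ and $\beta(t)\ne\beta(s)$. Then $z(\cdot,s)$ is a multiple of $z(\cdot,t)$. This contradicts Lemma 2 with $K=1$.

*Part (iii).* Fix $s$. The set $\{t:\beta(t)\ne\beta(s)\}$ is dense, so it contains $K$ points whose evaluation functionals span the dual of $H$. Lemma 2 therefore applies to every $z\in\mathcal V$. It gives $\delta\equiv0$, and then $\gamma\in\mathcal N_\theta$. The reverse inclusion is immediate. ∎

### C. Proof of Theorem 2

#### C.1 The pilot

**Lemma 4.** *Let $W$ be a fixed symmetric contraction on $\mathbb R^M$. Suppose that $\operatorname{Var}\langle W(\eta_i+\varepsilon_i),y\rangle_M\le\upsilon^2\|y\|_M^2$ for all $y$. The following hold uniformly in $\theta\in\Theta$.*

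(a) *A minimizer $\theta'$ of $\|W(Y-\mu_{\theta'})\|_n$ over $\Theta$ satisfies $\|W(\mu_{\theta'}-\mu_\theta)\|_n=O_p\{(\upsilon^2/n)^{r/(2r+1)}\}$.*

(b) *Whp, $\|\mu_{\theta'}-\mu_\theta\|_P\le2\|\mu_{\theta'}-\mu_\theta\|_n+Cn^{-2/5}$ for all $\theta'\in\Theta$.*

*Moreover, as $M\to\infty$:*

(c) *For $\theta'\in\Theta$, $\|\mu_{\theta'}-\mu_\theta\|_P\to0$ implies $\|\theta'-\theta\|_{C^1}\to0$. This is uniform for $\theta$ in a $C^1$-compact set with nonconstant links.*

*Proof.* The class $\{\mu_{\theta'}\}$ has supremum-norm entropy at most $C\epsilon^{-1/r}$. Put $\Delta=\mu_{\theta'}-\mu_\theta$. The minimizer satisfies
$$\|W\Delta\|_n^2\le2\langle W(\eta+\varepsilon),W\Delta\rangle_n .$$
Given the design, Dudley's inequality bounds the expected supremum of the right side over $\|W\Delta\|_n\le t$ by $C\upsilon n^{-1/2}t^{1-1/(2r)}$. Markov's inequality on dyadic shells gives (a).

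For (b), use Wainwright (2019, Theorem 14.1). For a bounded star-shaped class with critical radius at most $t$, it gives $|\mathbb P_nF^2-PF^2|\le(PF^2+t^2)/2$ for all $F$, with probability at least $1-Ce^{-cnt^2}$. Apply it to the star hull of the functions $x\mapsto\|\Delta(x,\cdot)\|_M$. The entropy bound permits $t=Cn^{-2/5}$.

For (c), $\Theta$ is compact in $C^1$, so it suffices to prove identifiability. If $\mu_{\theta'}=\mu_\theta$, take gradients in $x$ at a point where $\dot g(x^T\beta(s))\ne0$. This gives $\beta'(s)=\pm\beta(s)$. The first coordinate fixes the sign, and then $g'=g$. ∎

Put $\gamma^0=g-\tilde g$ and $\delta^0=(I-\tilde\beta\tilde\beta^T)\beta$. Choose $\gamma^0_J\in\mathcal S_J$ uniformly within $CJ^{-2}$ of $\gamma^0$, and define $\varrho$ by
$$\mu_\theta-\mu_{\tilde\theta}=D_{\tilde\theta}(\delta^0,\gamma_J^0)+\varrho . \tag{14}$$

**Lemma 5.** *Under (C1), (C2) and (C4), $\|\hat\Sigma-\Sigma\|_{\rm op}=O_p(M^{-1}+n_0^{-1/2})$ uniformly over $\Theta$. Under (C1)–(C5), the quantities*
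$$\|\tilde\theta-\theta\|_{C^1},\qquad \max_m\|(\hat\Sigma-\Sigma_\eta)(s_m,\cdot)\|_M,\qquad \max_m n^{-1}\sum_i|\hat b_{im}-b(X_i,s_m)|^2$$
*are $O_p(n^{-c})$, and for each $u_1<1$,*
$$\max_m\Big(n^{-1}\sum_i\varrho_{im}^2\Big)^{1/2}+M^{-1}\sum_m\max_{i:|U_{im}|\le u_1}|\varrho_{im}|=O_p(n^{-1/2-c}). \tag{15}$$
*Also, whp, $\ell_m\{D_{\tilde\theta}(\delta,\gamma)\}=\delta(s_m)$ for all $m$ and all arrays in $\tilde{\mathcal T}$.*

*Proof.* Lemma 4 with $W=I$ gives $\|\Delta\|_P=O_p(n_0^{-2/5})$ for $\Delta=\mu_{\tilde\theta}-\mu_\theta$. Given the pilot, the mean of $\hat\Sigma(s_m,s_l)$ is
$$\Sigma_\eta(s_m,s_l)+\sigma^2(s_m)\mathbf 1(m=l)+E\{\Delta(X,s_m)\Delta(X,s_l)\}.$$
The last two kernels have operator norms $O(M^{-1})$ and at most $\|\Delta\|_P^2$. Their row norms are $O(M^{-1/2})$ and $O(\|\Delta\|_P)$. The centred part of $\hat\Sigma$ has Hilbert–Schmidt norm $O_p(n_0^{-1/2})$. By Bernstein's inequality, its largest entry is $O_p\{(\log n/n_0)^{1/2}\}$. This proves both covariance bounds.

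Lemma 4(c) gives consistency in $C^1$. The remainder in Lemma 1(b) is then $o_p(1)|\delta(s)|$, so Lemma 1(a) yields
$$\|\tilde\beta-\beta\|_M+\|\gamma^0\|_*=O_p(n_0^{-2/5}).$$
For $y$ bounded in $W^{r,\infty}$, piecewise Lagrange interpolation and the Gagliardo–Nirenberg inequalities give
$$\|y\|_2\le C(\|y\|_M+M^{-r}),\qquad \|y\|_\infty\le C\|y\|_2^{4/5},\qquad \|\dot y\|_\infty\le C\|y\|_2^{2/5}. \tag{16}$$
Since $M^{-r}=o(n^{-1/2})$, we obtain
$$\|\delta^0\|_\infty=O_p(n_0^{-8/25}),\qquad \sup_{|u|\le u_1}|\dot\gamma^0(u)|=O_p(n_0^{-4/25}).$$
The $C^1$ bound follows from (16) and the inequality $\|\gamma^0\|_2^2\le C\epsilon+C\epsilon^{-(p-1)/2}\|\gamma^0\|_*^2$, valid for $0<\epsilon<1$.

Integration by parts gives
$$\int(\dot\gamma^0)^2(1-u^2)^{(p+1)/2}du=-\int\gamma^0\{(1-u^2)\ddot\gamma^0-(p+1)u\dot\gamma^0\}(1-u^2)^{(p-1)/2}du\le C\|\gamma^0\|_* .$$
Bernstein's inequality, given the pilot, therefore shows that
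$$\max_mn^{-1}\sum_i\dot\gamma^0(U_{im})^2(1-U_{im}^2)=O_p(n_0^{-2/5}).$$
Apply Lemma 1(b) at $\tilde\theta$. The first term of (15) is $O_p(n_0^{-13/25}+J^{-2})$, and the second is $O_p(n_0^{-14/25}+J^{-2})$.

Finally, write $Z_{im}=\tilde B_{im}+\psi_m(U_{im})$, where
$$\tilde B_{im}=\dot{\tilde g}(U_{im})\{X_i-\bar x(\tilde\beta(s_m),U_{im})\}.$$
By Lemma 1(c), $\tilde B_{im}-B(X_i,s_m)=O_p(n^{-c})$ uniformly, and each coordinate of $\psi_m$ is uniformly within $CJ^{-1/2}$ of $\mathcal S_J$.

Given the pilot and $(U_{im})_i$, the $\tilde B_{im}$ are independent, bounded and centred. Step III projects them onto a space of dimension at most $2J$. By Hoeffding's inequality on a net of its unit sphere, these projections have mean square $O_p\{(J+\log n)/n\}$, uniformly in $m$. Hence
$$\max_m n^{-1}\sum_i|\hat B_{im}-B(X_i,s_m)|^2=O_p(n^{-c}).$$
The Gram matrix in Step III is thus uniformly within $O_p(n^{-c})$ of $A(s_m)$. It annihilates $\tilde\beta(s_m)$, so whp it has rank $p-1$ and a bounded pseudo-inverse. The remaining claims follow. ∎

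**Lemma 6.** *Assume (C1) and (C4). Let $\mathcal S$ be the piecewise polynomials of a fixed degree on $J\le n^{1/2}$ equal cells of $[-1,1]$. Let $Q$ be a fixed orthogonal projection on $\mathbb R^M$, and put $1_t(x)=\mathbf 1(|x|\le t)$. For each $\theta\in\Theta$ and $t\le1$, with probability tending to one uniformly in $\theta$,*
$$\big|\,\|1_tQD_\theta(\delta,\gamma)\|_n^2-\|1_tQD_\theta(\delta,\gamma)\|_P^2\,\big|\le n^{-1/5}(\|\delta\|_M^2+\|\gamma\|_2^2)$$
*for all $\delta$ and all $\gamma\in\mathcal S$.*

*Proof.* Relative to the norm on the right, each subject contributes a positive semidefinite matrix of norm at most $CJ$, whose mean has norm at most $C$. The centred sum therefore has variance parameter at most $CnJ$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) bounds the failure probability by $C(M+J)\exp(-cn^{3/5}/J)$. ∎

#### C.2 A linear expansion

Let $\mathcal H_n=H^n$, with squared norm $n^{-1}\sum_i\|z_i\|_H^2$. Identify $z\in\mathcal H$ with $(z(X_i))_i$. Let $\iota_n$ be restriction to the grid. Then
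$$(\iota_n^*w)_i=M^{-1}\sum_mw_{im}k_{s_m},\qquad \iota_n\iota_n^*=\Sigma .$$
Write $(\hat\theta-\theta)(\lambda)$ for the coordinate of the estimation error indexed by $\lambda\in\Lambda$, and put $\zeta=(I-\hat S)(\eta+\varepsilon+\varrho)$.

**Lemma 7.** *Under (C1)–(C5), there are arrays $w^\lambda$, depending only on the covariates and the pilot, such that, uniformly in $\lambda$,*
$$(\hat\theta-\theta)(\lambda)=\langle w^\lambda,\zeta\rangle_n+o_p(n^{-1/2}),\qquad \langle w^\lambda,\varrho\rangle_n=o_p(n^{-1/2}), \tag{17}$$
$$n^{-1}\sum_i\Big(M^{-1}\sum_m|w^\lambda_{im}|\Big)^2=O_p(1),\qquad \|w^\lambda\|_n^2=O_p(h^{-1}), \tag{18}$$
$$\|\iota_n^*w^\lambda-z_\lambda\|_{\mathcal H_n}=O_p(\epsilon_n),\qquad \epsilon_n=n^{-c}+(Mh)^{-1}. \tag{19}$$
*Whp, the arrays are Lipschitz in $\lambda$ with constant at most $n^C$.*

*Proof.* Since $\hat S$ annihilates $\tilde{\mathcal T}$, equation (14) gives
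$$R-\hat\eta=D_{\tilde\theta}(\delta^0,\gamma^0_J)+\zeta,\qquad \hat d_m=\delta^0(s_m)+\ell_m(\zeta).$$

The weights $\omega_m(s)$ reproduce polynomials of degree less than $r$ and vanish for $|s_m-s|>h$. They are bounded by $C/(Mh)$ and are Lipschitz with constant $C/(Mh^2)$. These standard properties follow from the uniform invertibility of the local moment matrix; see Tsybakov (2009, Section 1.6). Take
$$w^{(s,e)}_{im}=M\omega_m(s)\,e^T\hat b_{im}.$$
The error in the expansion is $O(h^r+\|\delta^0\|_\infty^2)$. The other assertions for $\beta$ follow from Lemma 5 and (13).

For the link, write the fit in Step IV as $\langle a^u,\cdot\rangle_n$, and normalize its moment matrix by $nMh$. Apply Lemma 3 with $F=1$ and $\varphi(t)=t^l\phi(t)$, and then Hoeffding's inequality on a net of $\mathcal U$. Uniformly in $u$, the moment matrix equals
$$\bar\nu(u)\Big(\int t^{l+l'}\phi(t)\,dt\Big)_{0\le l,l'<r}+O_p(\epsilon_n).$$
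Its inverse is therefore bounded whp. A second application of Lemma 3 gives
$$M^{-1}\sum_ma^u_{im}F(s_m)=\bar\nu(u)^{-1}\int F\,d\nu_{X_i,u}+O_p(\epsilon_n), \tag{20}$$
uniformly in $i$, $u$, and $F$ of bounded $\alpha$-Hölder norm.

Whp, $|a^u_{im}|\le Ch^{-1}\phi\{(U_{im}-u)/h\}\tilde\kappa(X_i,s_m)$. The row averages of $|a^u|$ are uniformly bounded by Lemma 3. The column averages are uniformly bounded whp by Bernstein's inequality, because $nh\gg\log n$. Put
$$\bar Z_m^u=n^{-1}\sum_ja^u_{jm}Z_{jm},\qquad w^u_{im}=a^u_{im}-\hat b_{im}^T\bar Z^u_m .$$
The vectors $\bar Z^u_m$ are then bounded, which gives (18). The explicit formula for $a^u$ gives the Lipschitz property.

The responses in Step IV equal
$$g(U_{im})+\zeta_{im}-Z_{im}^T\ell_m(\zeta)+O(J^{-2}).$$
Polynomial reproduction gives the expansion in (17). The bound on $\langle w^u,\varrho\rangle_n$ follows from the column bound and (15).

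It remains to prove (19). Equation (20) with $F(s)=k_s$ handles $a^u$. In the second term of $w^u$, replace $\hat b_{im}^TZ_{jm}$ by $\dot g(u)b(X_i,s_m)^TX_j$. By Lemma 5, this changes $\iota_n^*w^u$ by $O_p(n^{-c})$. Equation (20) turns the result into
$$\frac{\dot g(u)}{\bar\nu(u)}\,\frac1n\sum_j\int X_j^Tb(x,s)k_s\,\nu_{X_j,u}(ds)+O_p(\epsilon_n),\qquad\text{at }x=X_i .$$
The summands are independent, bounded in $H$, and Hölder in $(x,u)$. By the bounded differences inequality on a net of polynomial size, their average is within $O_p(n^{-c})$ of its mean, uniformly in $(x,u)$. This gives the second term of $z_u$. ∎

#### C.3 The predictor produces the projection

Put $T=N\iota_n$ and $F_n=\tau(T^*T+\tau I)^{-1}$. The spectral theorem gives
$$\|F_n\|\le1,\qquad \|F_nT^*\|\le\sqrt\tau/2,\qquad \|z-F_nz\|_{\mathcal H_n}\le\|Tz\|_n/(2\sqrt\tau).$$

**Lemma 8.** *Under (C1)–(C5), $\|F_nz-\Pi z\|_{\mathcal H_n}=o_p(1)$ for every $z\in\mathcal H$.*

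*Proof.* Since $\|F_n\|\le1$ and $E\|z\|^2_{\mathcal H_n}=\|z\|^2_{\mathcal H}$, it suffices to treat dense subsets of $\mathcal V$ and $\mathcal V^\perp$.

*The space $\mathcal V$.* Let $z=D(\delta,\gamma)$. It suffices to show that $\iota_nz$ is within $O_p(n^{-c})$ of $\tilde{\mathcal T}$.

Suppose first that $\dot\beta(s)\ne0$ for some $s$. Each small angle $\vartheta$ occurs between $\beta(s)$ and some $\beta(t)$ with $|t-s|\le C\vartheta$. Write $\gamma=\sum_l c_lG_l$. By (10) and Lemma 1(d),
$$\sum_lc_l^2\{1-\pi_l(\vartheta)\}\le C\vartheta^{2\alpha}.$$
Take $\vartheta=Cl_0^{-1/2}$ and use (11). The truncation $\gamma^{[l_0]}$ at degree $l_0$ then satisfies $\|\gamma-\gamma^{[l_0]}\|_*^2\le Cl_0^{-\alpha}$. By the Markov and Nikolskii inequalities for polynomials, its Lipschitz constant is at most $Cl_0^C$.

Approximate $\gamma^{[l_0]}$ in $\mathcal S_J$, project $\delta$ onto $\tilde\beta^\perp$, and replace $\theta$ by $\tilde\theta$. This gives
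$$\|Tz\|_n=O_p\{l_0^{-\alpha/2}+l_0^C(J^{-1}+\|\tilde\theta-\theta\|_{C^1})\}.$$
Taking $l_0$ to be a small power of $n$ proves the claim.

If $\beta$ is constant, then $b$ does not depend on $s$, so $\delta\in H^p$ and $D(\delta,0)\in\mathcal V$. It follows that $\gamma=0$ or $1\in H$. In either case, the elements with polynomial $\gamma$ are dense in $\mathcal V$, and the same approximation applies to them.

*The space $\mathcal V^\perp$.* Let $\iota$ be the inclusion of $\mathcal H$ into $\mathcal L=L^2(P_X\otimes ds)$. Since $\mathcal V=\iota^{-1}\mathcal T$, the elements $\iota^*a$ with $a\in\mathcal T^\perp$ are dense in $\mathcal V^\perp$.

Fix such an $a$. Let $a_n$ be the array of averages of $a(X_i,\cdot)$ over the intervals $I_m=[(m-1)/M,m/M]$, and note that $s_m\in I_m$. Then $\iota_n^*a_n-\iota^*a=o_p(1)$ in $\mathcal H_n$, and
$$F_n\iota_n^*a_n=F_nT^*a_n+F_n\iota_n^*(I-N)a_n .$$
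The first term is $O_p(\sqrt\tau)$. It remains to prove that $\|(I-N)a_n\|_n=o_p(1)$.

Choose a continuous $a'$, supported on $|x|\le t$ for some $t<1$, with $\|a-a'\|_{\mathcal L}\le\epsilon$. Then $E\|a_n-a_n'\|_n^2\le\epsilon^2$. Consider any $v=D_{\tilde\theta}(\delta,\gamma)\in\tilde{\mathcal T}$ with $\|v\|_n=1$. Since $\delta(s_m)=\ell_m(v)$, whp we have $\|\delta\|_M\le C$ and hence $\|\gamma(U)\|_n\le C$.

Set $\gamma$ to zero on the cells that do not meet $[-t,t]$. This does not change $\langle a_n',v\rangle_n$. Lemma 6, given the pilot, now yields
$$c\|\gamma\|_*^2\le C+C_tn^{-1/5}\|\gamma\|_*^2 .$$
Thus $\|\gamma\|_*\le C$ whp, with $C$ independent of $t$.

Centre the linear functional $(\delta,\gamma)\mapsto\langle a'_n,D_{\tilde\theta}(\delta,\gamma)\rangle_n$ at its mean given the pilot. Its squared dual norm, for the norm $(\|\delta\|_M^2+\|\gamma\|_*^2)^{1/2}$, has expectation $O(J/n)$. Indeed, the $\delta$ coordinates contribute $O(1/n)$ in total, and each of the $2J$ orthonormal $\gamma$ coordinates contributes $O(1/n)$.

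In the mean, for $s\in I_m$, substitute $x\mapsto O_sx$, where $O_s$ is the smallest rotation taking $\beta(s)$ to $\tilde\beta(s_m)$. Put $\delta'(s)=O_s^T\delta(s_m)\perp\beta(s)$. By uniform continuity of $a'f$ and Lemma 5, the mean is
$$\langle a',D(\delta',\gamma)\rangle_{\mathcal L}+o_p(1),$$
uniformly over the directions under consideration. Since $a\perp\mathcal T$, its absolute value is at most $C\epsilon+o_p(1)$. Hence $\|(I-N)a_n'\|_n\le C\epsilon+o_p(1)$. Letting $\epsilon\to0$ completes the proof. ∎

#### C.4 Proof of part (i)

We condition on all covariates and the auxiliary data, and use the following consequence of Dudley's inequality. A centred Gaussian process on $\Lambda$ is uniformly $o_p(1)$ if its largest variance is $o_p(1/\log n)$ and its increments have standard deviation at most $n^C|\lambda-\lambda'|^\alpha$.

Let $S$ be the operator in (5) with $\Sigma$ in place of $\hat\Sigma$. For a symmetric kernel $\Xi$, Minkowski's inequality and (18) give
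$$\|\Xi w^\lambda\|_n\le O_p(1)\max_m\|\Xi(s_m,\cdot)\|_M .$$
Lemma 5 and the resolvent identity therefore give, uniformly in $\lambda$,
$$\|\hat S^*w^\lambda\|_n=O_p(\tau^{-1}),\qquad \|(\hat S-S)^*w^\lambda\|_n=O_p(n^{-c}\tau^{-2}).$$
By (15), $\sqrt n\langle w^\lambda,\hat S\varrho\rangle_n$ is uniformly negligible. The three processes
$$\sqrt n\langle w^\lambda,\varepsilon\rangle_n,\qquad \sqrt n\langle w^\lambda,\hat S\varepsilon\rangle_n,\qquad \sqrt n\langle w^\lambda,(\hat S-S)\eta\rangle_n$$
have conditional variances $O_p\{(Mh)^{-1}\}$, $O_p\{(M\tau^2)^{-1}\}$ and $O_p(n^{-c}\tau^{-4})$, respectively. They are also uniformly negligible. By (17), only $\sqrt n\langle w^\lambda,(I-S)\eta\rangle_n$ remains.

Let $y\mapsto\eta_i[y]$ be the linear isometry on $H$ with $\eta_i[k_s]=\eta_i(s)$. Put $\mathbb W_n(z)=n^{-1/2}\sum_i\eta_i[z_i]$, which is an isonormal Gaussian process on $\mathcal H_n$. Since
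$$\iota_n^*(I-S^*)=\{I-T^*(TT^*+\tau I)^{-1}T\}\iota_n^*=F_n\iota_n^*,$$
the remaining term is $\mathbb W_n(F_n\iota_n^*w^\lambda)$. By (19),
$$\sqrt n(\hat\theta-\theta)(\lambda)=\mathbb W_n(F_nz_\lambda)+o_p(1)\qquad\text{uniformly in }\lambda .$$

The process on the right is tight, by (13) and $\|F_n\|\le1$. By Lemma 8, at each fixed $\lambda$ it equals $\mathbb W_n(\Pi z_\lambda)+o_p(1)$. The ordinary central limit theorem gives the limiting covariance $\langle\Pi z_\lambda,\Pi z_{\lambda'}\rangle_{\mathcal H}$, which is that of (9). ∎

#### C.5 Proof of part (ii)

Let $\Omega_M$ be the covariance matrix of one subject's error vector, and put $[y,y']_M=y^T\Omega_M^{-1}y'$. For $y\in H$, the kernel ridge identity gives
$$[y,y]_M=\min_{y'\in H}\Big\{\|y'\|_H^2+\sum_m\frac{(y-y')^2(s_m)}{\sigma^2(s_m)}\Big\}\le\|y\|_H^2 . \tag{21}$$
The minimizers are bounded in $H$ and approach $y$ in $\|\cdot\|_M$, so they converge weakly to $y$. Hence $[y,y]_M\to\|y\|_H^2$.

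Along a path in the theorem, $\sqrt n(\mu_{\theta_n}-\mu_\theta)\to v=D(\delta,\gamma)$ in $C^j[0,1]$, uniformly in $x$. Given the covariates, the log likelihood ratio is Gaussian, with mean equal to minus half its variance. By (21), that variance tends in probability to $\|v\|_{\mathcal H}^2$. Polarization gives local asymptotic normality with the inner product of $\mathcal H$.

The conditional covariance of the log likelihood ratio with $\mathbb W_n(\Pi z_\lambda)$ is
$$n^{-1}\sum_i[\Pi z_\lambda(X_i),v(X_i)]_M+o_p(1)\longrightarrow\langle z_\lambda,v\rangle_{\mathcal H}.$$
By Lemma 1(d) and (12), this is the derivative of the parameter along the path. Le Cam's third lemma gives regularity.

We next show that these directions $v$ are dense in $\mathcal V$. For $z=D(\delta,\gamma)\in\mathcal V$, symmetry gives
$$\int_{\mathbb B}z(x,s)\,\dot g(x^T\beta(s))\{I-\beta(s)\beta(s)^T\}x\,dx=c_g\delta(s),$$
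with a constant $c_g>0$. The multiplier of $z$ is $C^j$ in $s$, so $\delta\in W^{j,2}$. Smooth approximations of $\delta$, projected onto $\beta^\perp$, therefore approximate $D(\delta,0)$ in $\mathcal H$.

It also follows that $D(0,\gamma)\in\mathcal H$. The orthogonal projections of $L^2(\mathbb B)$ onto polynomials of degree at most $l$ act only on $x$, and they converge strongly on $\mathcal H$. Ridge polynomials span all polynomials, so (10) shows that these projections map $D(0,\gamma)$ to $D(0,\gamma^{[l]})$. This proves density.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) now applies. Under local asymptotic normality and a continuous linear parameter derivative, it states that every regular limit is the sum of a Gaussian element and an independent element. The Gaussian covariance is the Gram kernel of the representers of the derivative in the closed tangent space. Here those representers are $\Pi z_\lambda$, so the Gaussian element is (9). ∎

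### D. Proof of Theorem 3

Let $Q$ project $\mathbb R^M$ onto the orthogonal complement of the restriction of $H$ to the grid. By compactness, there is $t_*\in(u_0,1)$ such that no link in $\Theta_0$ is a polynomial of degree at most $2K$ on $[-t_*,t_*]$.

**Lemma 9.** *For each $t\in[t_*,1]$ there is $c>0$ such that, for all large $M$, all $\theta\in\Theta_0$ and all directions,*
$$\|1_tQD_\theta(\delta,\gamma)\|_P^2\ge c\Big\{\|\delta\|_M^2+\inf_{q\in\mathcal N}\int_{-t}^t(\gamma-q)^2(t^2-u^2)^{(p-1)/2}du\Big\}.$$

*Proof.* After rescaling, we may take $t=1$ and $X$ uniform. Suppose the claim fails. Then there are $M\to\infty$, parameters $\theta_M\to\theta\in\Theta_0$ in $C^1$, and $v_M=D_{\theta_M}(\delta_M,\gamma_M)$ such that
$$\gamma_M\perp\mathcal N,\qquad \|\delta_M\|_M^2+\|\gamma_M\|_*^2=1,\qquad \|Qv_M\|_P\to0,$$
with orthogonality taken in $\|\cdot\|_*$. By Lemma 1(a), $\|v_M\|_P\asymp1$.

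Extend all grid functions as step functions on the intervals $I_m$. Let $P_H$ project $L^2[0,1]$ onto $H$. Step approximations of a basis of $H$ converge uniformly, so $(I-P_H)v_M\to0$ in $\mathcal L$.

Along a subsequence, $(\delta_M,\gamma_M)$ converges weakly to some $(\delta,\gamma)$. Testing against continuous functions, and rotating $x$ as in Lemma 8, shows that $v_M$ converges weakly to $D_\theta(\delta,\gamma)$. This limit belongs to $\mathcal V$. Theorem 1(iii) gives $\delta=0$ and $\gamma\in\mathcal N$, and hence $\gamma=0$.

We show that $P_Hv_M\to0$ strongly. Fix $\psi\in H$. The functions
$$x\mapsto\int\psi(s)\,\dot g_M(x^T\beta_M(s))\,x^T\delta_M(s)\,ds$$
are uniformly bounded and tend to zero pointwise.

For the link term, write $\gamma_M=\sum_lc_{M,l}G_l$. Let $\vartheta_M(s,s')$ be the angle between $\beta_M(s)$ and $\beta_M(s')$. By (10),
$$E\Big\{\int\psi(s)\gamma_M(X^T\beta_M(s))\,ds\Big\}^2=\iint\psi(s)\psi(s')\sum_lc_{M,l}^2\,\pi_l\{\vartheta_M(s,s')\}\,ds\,ds' .$$
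Each $c_{M,l}\to0$, and $\sum_lc_{M,l}^2$ is bounded. By (F), $\sin\vartheta_M(s,s')$ has a positive limit for almost every $(s,s')$. Equation (11) and dominated convergence show that the integral tends to zero.

Since $H$ has finite dimension, $P_Hv_M\to0$. Thus $v_M\to0$, which contradicts $\|v_M\|_P\asymp1$. ∎

*Part (i).* All bounds in this proof are uniform over $\Theta_0$. The $K$ nonzero eigenvalues of $\Sigma$ have positive limits. Lemma 5 and perturbation of spectral projections give $\|\hat Q-Q\|_{\rm op}=O_p(M_*^{-1/2})$. It follows that $\|(I-Q)\hat W\|_{\rm op}=O_p(M_*^{-1/2})$.

Given the auxiliary data, Lemma 4(a) therefore applies with $\upsilon^2=O_p(M_*^{-1})$. For $\Delta=\mu_{\check\theta}-\mu_\theta$, we obtain
$$\|\hat W\Delta\|_n=O_p(\rho_n),\qquad \|\Delta\|_n\le M_*^{1/2}\|\hat W\Delta\|_n=o_p(1),$$
$$\|Q\Delta\|_n\le\|\hat Q\Delta\|_n+\|\hat Q-Q\|_{\rm op}\|\Delta\|_n=O_p(\rho_n).$$
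Lemma 4(b) and (c) give $\|\check\theta-\theta\|_{C^1}=o_p(1)$.

Put $\delta=(I-\beta\beta^T)\check\beta$. Let $\mathcal S$ be the piecewise polynomials of degree less than $\max(r,K)$ on $\lceil\rho_n^{-1/r}\rceil\le n^{2/5}+1$ equal cells. Choose $\gamma\in\mathcal S$ uniformly within $C\rho_n$ of $\check g-g$. By Lemma 1(b),
$$\mathcal E:=\|QD(\delta,\gamma)\|_n^2\le O_p(\rho_n^2)+o_p(1)\|\delta\|_M^2 . \tag{22}$$

The index density vanishes at the boundary. We deal with this by iterating over nested balls, as in the interior estimates of Nitsche and Schatz (1974). Put
$$\Upsilon(t)=\|\delta\|_M^2+\inf_{q\in\mathcal N}\int_{-t}^t(\gamma-q)^2\,du .$$
Fix $t_*\le t<t'<t''<1$, and let $q$ attain the infimum in $\Upsilon(t'')$. Replace $\gamma$ by $\gamma-q$ on the cells meeting $[-t',t']$, and by zero elsewhere. This leaves $1_{t'}QD(\delta,\gamma)$ unchanged, and for large $n$ the retained cells lie in $[-t'',t'']$. Lemmas 6 and 9, at radius $t'$, give
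$$\Upsilon(t)\le C\mathcal E+Cn^{-1/5}\Upsilon(t'')\qquad\text{whp}.$$

Apply this inequality ten times along a fixed increasing sequence of radii. Since $\Upsilon$ is bounded,
$$\Upsilon(t_*)\le C\mathcal E+Cn^{-2}\qquad\text{whp}.$$
Now $n^{-2}\le\rho_n^2$, and the last term of (22) can be absorbed on the left. Hence $\Upsilon(t_*)=O_p(\rho_n^2)$. This gives the rate for $g$, and the first inequality of (16) gives the rate for $\beta$.

*Part (ii).* Reveal all the $\eta_i$. The Kullback–Leibler divergence between two parameters is then at most $CnM\|\mu_{\theta'}-\mu_\theta\|_\infty^2$.

Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)$, and orthogonal to the polynomials of degree less than $K$. For $\mathbf v\in\{0,1\}^J$, put
$$\varphi_{\mathbf v}(s)=\epsilon J^{-r}\sum_{l=1}^Jv_l\,\varphi(Js-l+1).$$
Let $e(s)$ be the unit vector proportional to $(-\beta_2^0(s),\beta^0_1(s),0,\ldots,0)^T$, and set
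$$\beta_{\mathbf v}=\beta^0\cos\varphi_{\mathbf v}+e\sin\varphi_{\mathbf v}.$$
For a small fixed $\epsilon$, all pairs $(\beta_{\mathbf v},g^0)$ lie in $\Theta_0$.

The Varshamov–Gilbert bound supplies at least $2^{J/8}$ of these curves at mutual $L^2$ distance at least $c\epsilon J^{-r}$. With $J=\lceil(nM)^{1/(2r+1)}\rceil$, their divergences are at most $C\epsilon^2J$. Fano's inequality gives the term $(nM)^{-r/(2r+1)}$.

Next take $J=M-1$ and all $v_l=1$. Then $\beta_{\mathbf v}=\beta^0$ on the grid, so the two laws coincide, while $\|\beta_{\mathbf v}-\beta^0\|_2\ge cM^{-r}$. This gives the second term.

For the link, keep $\beta^0$ and add to $g^0$ the functions $\varphi_{\mathbf v}$, transported affinely to $\mathcal U$. Their differences are orthogonal to $\mathcal N$ in $L^2(\mathcal U)$. Their separation is therefore unchanged modulo $\mathcal N$, and the same Fano argument applies. ∎
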